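# Quickest Flows: PSPACE-hardness in grids with uniform transit times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study integral quickest flows in the undirected transportation model of Köhler, Möhring, and Spenke. They showed that the multicommodity problem with time windows and without waiting is strongly NP-hard in grids with uniform transit times, and they left the case of one commodity open. We prove that, in the same setting, the problem is strongly NP-hard for a single commodity. When demand and times are encoded in binary, this single commodity problem is PSPACE-complete. We also prove that, if the number of commodities is part of the input, the problem in such grids is PSPACE-hard without any time windows, whether or not waiting on edges is allowed.

## 1 Introduction

Vehicles in a storage area share narrow lanes and small crossings. Köhler, Möhring, and Spenke [8] describe such traffic by integral flows over time in an undirected graph with unit edge and node capacities, where time windows may close edges. The *quickest flow problem* asks for the least time horizon within which given demands can be sent.

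Their central hardness result [8, Theorem 4] is that the multicommodity problem with time windows and without waiting is strongly NP-hard in grids with uniform transit times. The reduction uses an unbounded number of commodities. They extend it to the variants without time windows and with waiting.

We strengthen that theorem in two ways at once. One commodity suffices for strong NP-hardness, and with binary numbers the single commodity problem is PSPACE-complete. For the variants without time windows we raise the lower bound from NP to PSPACE, using many commodities.

### Related work

**Flows over time:** Ford and Fulkerson [5] introduce flows over time and time-expanded networks. In directed networks, time expansion solves single commodity problems in pseudo-polynomial time, even when capacities vary. Chawla and Sheridan [3] compute the maximum flow value in polynomial time for directed networks with uniform transit times, piecewise constant capacities, and unbounded node storage. Bläsius, Feilhauer, and Westenfelder [1] prove weak NP-hardness for a model with time-dependent capacities and arbitrary transit times. Hall, Hippler, and Skutella [7] show that fractional multicommodity flows over time are NP-hard.

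In the model of [8], one commodity without time windows can be handled in polynomial time [8, Theorem 1]. With time windows, edge-specific transit times, and no waiting, the problem is weakly NP-hard [8, Theorem 2]. The case of uniform transit times is posed there as open. So is the question whether the model admits a time expansion, and with it pseudo-polynomial algorithms. For flows with time windows and without waiting, we settle the first question and answer the second negatively, unless P = NP.

**Flows and paths in grids:** Multi-agent path finding is closely related. Yu and LaValle [11] minimize the makespan in polynomial time for one team of interchangeable agents that may wait in nodes. Geft [6] proves NP-hardness for two teams in grids with holes, by means of head-on conflicts. Eiben, Ganian, and Kanj [4] prove NP-hardness for individual agents in full grids. Our first reduction also rests on head-on conflicts, but it has to create them within one commodity. Our second reduction takes from [8], which follows Busch et al. [2], the idea of placing one of two gadgets at each crossing of predefined paths.

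**Periodic problems:** Orlin [9] shows that periodic versions of many NP-complete problems, including 3-SAT, are PSPACE-complete. The word problem from which we reduce is a restatement of this idea.

### The model

We state the model of [8] for uniform transit times. A *grid* is a full rectangular grid graph, given explicitly, in which every edge has transit time 1. Commodity $i$ has a source $s_i$, a sink $t_i$, and a demand $d_i$. Each edge has a list of *time windows*, which are intervals during which it is *closed*. At other times it is *open*. We consider the decision problem whether all demands can be sent within a time horizon $T$. Numbers are encoded in binary.

Each flow unit follows a walk $v_0,\dots,v_\ell$ from its source to its sink, at integer times $0\le\theta_0<\dots<\theta_\ell\le T$. It *enters* the edge $v_rv_{r+1}$ at time $\theta_r$. For $0<r<\ell$ it *traverses* $v_r$ at time $\theta_r$. A flow is feasible if the following hold.

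- **(F1)** Edges are entered only when they are open.
- **(F2)** At each time, at most one unit enters a given edge, both ends counted together.
- **(F3)** At each time, at most one unit traverses a given node.

As in [8], starting or ending in a node does not count as traversing it. Walks need not be simple, and a unit that has completed an edge may enter it again in the other direction. Section 2 uses this freedom.

Without waiting, we require $\theta_{r+1}=\theta_r+1$. With waiting, a unit may stay on an edge longer but must not be passed. We take this to mean that no other unit enters the edge until the waiting unit leaves it. This reading matters only for the following lemma and not for our hardness proofs.

**Lemma 1.** *With uniform transit times, the quickest flow problem is in PSPACE, with and without waiting.*

*Proof.* Guess the flow one time step after the other. It suffices to store the time, the numbers of started and delivered units of each commodity, and for each edge the commodity and direction of the unit on it. Nondeterministic polynomial space equals PSPACE by Savitch's theorem [10]. □

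We describe grid paths by words in the steps $\uparrow,\rightarrow,\leftarrow$.

### Outline

Section 2 introduces the word problem and treats one commodity with time windows and without waiting (Theorem 3). Section 3 treats many commodities without time windows (Theorem 8).

## 2 The single commodity case

We first fix a convenient hard problem. Then we encode it with a single source and a single sink.

### 2.1 Words with forbidden pairs

An instance of WORD consists of letters $1,\dots,q$, of *rules* $(\alpha_k,\beta_k,\delta_k)$ for $k=1,\dots,m$, and of a length $N\ge1$. Here $\alpha_k,\beta_k$ are letters and $\delta_k\geq1$ is a distance. The numbers $q$ and $\delta_k$ are given in unary. The question is:

*Is there a word $w_0\dots w_{N-1}$ such that no $k$ and $n$ satisfy both $w_n=\alpha_k$ and $w_{n+\delta_k}=\beta_k$?*

Such a word is called *admissible*. The next lemma is essentially due to Orlin [9]. We prove it in the form we need.

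**Lemma 2.** *WORD is NP-hard for unary $N$ and PSPACE-hard for binary $N$. Both statements hold for instances with $m\ge 1$ and $\delta_k\ge10q$ for all $k$.*

*Proof.* Let $\Phi(\sigma,\sigma',\eta)$ be a 3-CNF formula whose clauses are numbered $0,\dots,r-1$, with $r\ge2$. Here $\sigma,\sigma',\eta$ are vectors of variables, the first two of equal length. Put
$$\Phi_J=\bigwedge_{i=0}^{J-1}\Phi(\sigma_i,\sigma_{i+1},\eta_i).$$
The letters are the pairs $(j,\lambda)$ where $\lambda$ is a literal of clause $j$. We forbid that $(j,\lambda)$ is followed by $(j',\lambda')$

- at distance 1, if $j'\not\equiv j+1 \pmod r$;
- at distance $j'-j$, if $j<j'$ and $\lambda,\lambda'$ are complementary;
- at distance $r+j'-j$, if $\lambda$ is a literal of a variable in $\sigma'$ and $\lambda'$ is the opposite literal of the corresponding variable in $\sigma$.

Let $N=(J+1)r$. An admissible word contains $J$ consecutive blocks, each with first components $0,\dots,r-1$. These blocks select one literal from every clause of $\Phi_J$, and no two selected literals contradict each other. So $\Phi_J$ is satisfiable. Conversely, if $\Phi_{J+1}$ is satisfiable, then selecting true literals gives an admissible word.

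With $\sigma,\sigma'$ empty and $J=1$, this is a reduction from 3-SAT with unary $N$.

Now take a halting deterministic machine with polynomial space, and an input. Encode its configurations by $p$ bits. Let $z_0$ be the initial configuration and let $g$ be the successor map, which fixes halting configurations and invalid codes. The input is accepted if and only if $g^{2^p-1}(z_0)$ is accepting. On pairs $(\kappa,z)$ with a $p$-bit counter $\kappa$, allow the transitions
$$(\kappa,z)\to(\kappa+1,g(z))\ \text{ if }\kappa<2^p-1,\qquad (2^p-1,z)\to(0,z_0)\ \text{ if $z$ is accepting}.$$
A polynomial-size circuit checks a transition $\sigma\to\sigma'$. Using variables $\eta$ for its gates, we express it by a formula $\Phi$. Let $J=2^{p+1}$.

If the input is accepted, there is an infinite sequence of transitions, so $\Phi_{J+1}$ is satisfiable. If $\Phi_J$ is satisfiable, there is a sequence of $J$ transitions. It contains two resets, and the second one certifies acceptance. This proves PSPACE-hardness.

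Finally, multiply $N$ and all $\delta_k$ by $10q$. The positions in each residue class modulo $10q$ then form an independent copy of the old instance, so the answer does not change. □

### 2.2 Time windows on edges - PSPACE-completeness

#### Proof of hardness

**Theorem 3.** *The quickest flow problem with a single commodity, with time windows, without waiting, and with uniform transit times is PSPACE-complete and strongly NP-hard in grids.*

*Proof.* By Lemma 1, only hardness has to be shown. We reduce from an instance of WORD as in Lemma 2.

Call a node $(x,y)$ *even* or *odd at time $\theta$* according to the parity of $x+y+\theta$. It is a familiar fact that a unit which never waits keeps this parity. We call the even units *signals* and the odd units *fillers*. A signal and a filler never meet in a node. They conflict only if they enter an edge at the same time from opposite ends.

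The time windows will make the two kinds behave differently. Signals get so little time that they must take shortest paths, and each of them chooses a letter by choosing a lane. Fillers will be so numerous that they occupy all available odd nodes. This traps some of them on cycles, one cycle for each rule. On such a cycle they have to rotate in every step, and two signals that violate the rule block both senses of rotation.

**Gadgets:** Let $Y=3q+4$. For an integer $c$ and a letter $\gamma$, the *strand* $S(c,\gamma)$ is the path that starts in $(c,1)$ and has the steps
$$(\uparrow\uparrow\leftarrow\uparrow)^{\gamma}\ \leftarrow\ (\uparrow\uparrow\leftarrow\uparrow)^{q+1-\gamma}.$$
It ends in $(c-q-2,Y)$. The single step in the middle is its *contact edge*. The left end of the contact edge is $(c-\gamma-1,\,3\gamma+1)$, which has coordinate sum $c+2\gamma$. In row $y$, the strand stays within the columns from $c-i-2$ to $c-i$, where $i=\lfloor (y-1)/3\rfloor$.

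Set
$$c_1=q+5,\qquad c'_k=c_k+2(\delta_k+\beta_k-\alpha_k),\qquad c_{k+1}=c'_k+4.$$
Rule $k$ gets the *left strand* $S(c_k,\beta_k)$ and the *right strand* $S(c'_k,\alpha_k)$. Since $c'_k\ge c_k+4$, any two strands are separated by at least one node in every row. We join the two strands of rule $k$ along row 1 and along row $Y$. This gives pairwise disjoint cycles $C_1,\dots,C_m$. With $\rho_k=c_k+2\beta_k$, the left ends of the left and the right contact edge of $C_k$ have the coordinate sums
$$\rho_k\quad\text{and}\quad\rho_k+2\delta_k,\tag{1}$$
respectively.

**Lanes:** Let $W$ be the least even number with $W\ge c'_m+2$, and let $Q$ be the grid on $\{0,\dots,W\}\times\{0,\dots,Y\}$. Its corners $a=(0,0)$ and $b=(W,Y)$ have distance $L=W+Y$. All cycles lie within columns $3,\dots,W-2$ and rows $1,\dots,Y$. Let $H$ be the subgraph of $Q$ formed by the following parts.

- The cycles $C_1,\dots,C_m$.
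- For each letter $i$, *lane $i$*, which is the whole row $3i+1$.
- The *bypass* $P$, which is the path from $a$ to $b$ with bends in $(0,Y)$, $(1,Y)$, $(1,0)$, and $(W,0)$.
- A *leaf edge* from $(x,y)$ to $(x,y+1)$ for every lane node $(x,y)$ that lies neither on $P$ nor on a cycle. We call $(x,y)$ an *anchor* and $(x,y+1)$ its *leaf*.

The only edges that cycles share with lanes are the contact edges. Those of $C_k$ lie on lane $\beta_k$ (left) and on lane $\alpha_k$ (right).

**Lemma 4.** *(a) The node sets of $P$, of the cycles, and of the leaf edges partition the nodes of $H$, and leaves have degree 1. Every edge of $H$ at a node of $C_k$ belongs to $C_k$ or leads to an anchor.*

*(b) Every $a,b$-path of length $L$ in $H$ follows a single lane from column 1 to column $W$.*

*Proof.* (a) If the node directly above a lane node lies on $P$ or on a strand, then so does the lane node. Hence the leaves are new nodes, which gives the first sentence. An edge at $C_k$ that does not belong to $C_k$ is a lane edge. A strand meets a lane in one node or in its contact edge. On the lane, at least one node separates it from $P$ and from every other strand. So the edge leads to an anchor.

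(b) The path uses only the steps $\uparrow$ and $\rightarrow$. Its first step is $\uparrow$, because $a$ has no other edge in $H$. Above row 0, only lanes connect columns 1 and 2. Suppose the path then leaves its lane before column $W$. It either steps into a leaf, or it climbs two edges of a strand, which then continues only with $\leftarrow$. In both cases it cannot reach $b$. □

**Terminal nodes:** The grid of our instance consists of $Q$ and the two additional columns $-1$ and $W+1$. The source is $s=(-1,0)$ and the sink is $t=(W+1,Y)$.

**Predefined motion:** For convenience we allow negative times, and we shift the time axis afterwards. Let $Z=2N+L$. Let $\Pi=(\pi_0,\dots,\pi_h)$ be the path that runs through all of $Q$ column by column, alternately upwards and downwards. It starts in $a$, and it ends in $b$ because $W$ is even. The coordinate sum of $\pi_j$ has the parity of $j$.

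We define a motion of fillers in three phases.

1. For each odd $j$ with $\pi_j\in H$, a filler arrives in $a$ from $s$ at time $-j$ and follows $\Pi$. It is in $\pi_j$ at time 0.
2. For $0\le\theta<Z$, the step from $\theta$ to $\theta+1$ is as follows. A filler on a leaf edge moves to the other end of that edge. The fillers on $P$ advance by one edge, and a filler in $b$ moves to $t$. If $\theta+1$ is odd, a new filler moves from $s$ to $a$. The fillers on a cycle all move by one edge in the same sense of rotation. This sense may be chosen freely for each cycle and each step.
3. From time $Z$ on, each remaining filler follows $\Pi$ from its current node to $b$ and then moves to $t$.

By Lemma 4(a) and induction on $\theta$, this motion has the following property.

$(*)$ *At each time $\theta\in[0,Z]$, the fillers in $Q$ occupy exactly the odd nodes of $H$, with one filler in each.*

In phases 1 and 3, all fillers move forward along $\Pi$ from distinct positions. So the fillers never violate (F2) or (F3) among themselves.

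Independently of the chosen rotations, the times at which fillers arrive in $a$ from $s$, and the times at which they leave $b$ for $t$, form the sets
$$I_1=\{-j: j\text{ odd},\ \pi_j\in H\}\ \cup\ \{\theta\in[0,Z]:\theta\text{ odd}\},$$
$$O_1=\{\theta\in[0,Z-1]:\theta+L\text{ odd}\}\ \cup\ \{Z+h-j: j+Z\text{ odd},\ \pi_j\in H\}.$$
In particular, $|I_1|=|O_1|$. For the signals we reserve
$$I_0=\{2n:0\le n<N\},\qquad O_0=\{2n+L:0\le n<N\}.$$
The node $a$ is even at the times in $I_0$ and odd at the times in $I_1$. The same holds for $b$ with $O_0$ and $O_1$.

**Time windows:** Time runs from $-h-1$ to $Z+h+1$, so that $T=Z+2h+2$ after shifting. The edges are opened as follows.

- An edge of $Q$ is open during $[0,Z-1]$ if and only if it belongs to $H$. At the other times it is open if and only if it belongs to $\Pi$.
- The edge $sa$ is open at time $\theta$ if and only if $\theta+1\in I_0\cup I_1$.
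- The edge $bt$ is open at time $\theta$ if and only if $\theta\in O_0\cup O_1$.
- All other edges are closed throughout.

The demand is $d=N+|I_1|=N+|O_1|$.

The size of the grid is polynomial and does not depend on $N$. We have $I_0\cup I_1\supseteq[0,2N-1]$ and $O_0\cup O_1\supseteq[L,Z-1]$. So $sa$ and $bt$ are closed at only $O(h)$ time steps, and every other edge needs at most two time windows. Hence the instance can be written down in polynomial time. If $N$ is unary, all its numbers are polynomially bounded. By Lemma 2, it remains to show:

*There is an admissible word. ⇔ The demand $d$ can be sent without waiting within the time horizon.*

"⇒": Let $w$ be admissible. Signal $n$ arrives in $a$ at time $2n$. It goes up column 0, along lane $w_n$, up column $W$, and on to $t$. It visits a node $(x,y)$ of this route at time $2n+x+y$, so no two signals meet. The fillers perform the predefined motion. These are $d$ units, and they enter open edges only.

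We still have to prevent a signal and a filler from entering an edge from opposite ends. On $sa$, on $bt$, and on $P$, both kinds move in the same direction. Signals do not use leaf edges. This leaves the contact edges, which signals pass from left to right. Fillers pass a contact edge from right to left only when they move upwards along its strand.

Suppose that signal $n'$ enters the left contact edge of $C_k$ while signal $n$ enters the right one. Then $w_{n'}=\beta_k$ and $w_n=\alpha_k$, and (1) gives $n'=n+\delta_k$. This contradicts admissibility. Thus, in every step, $C_k$ has a strand whose contact edge is not entered by a signal. We rotate the fillers upwards along this strand and downwards along the other. The resulting flow is feasible.

"⇐": Consider any feasible flow of value $d$. Every unit begins with the edge $sa$ and ends with the edge $bt$, and each of these edges is open at exactly $d$ times. By (F2), every opening of $sa$ is used for the first step of one unit and for nothing else. The same holds for $bt$ and last steps. Hence the signals arrive in $Q$ exactly at the times $I_0$ and leave it exactly at the times $O_0$. The fillers do so at the times $I_1$ and $O_1$.

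Together, the $N$ signals spend $\sum_{\theta\in O_0}\theta-\sum_{\theta\in I_0}\theta=NL$ steps in $Q$. Each needs at least $L$ steps, so each takes exactly $L$. The signal arriving at time $2n$ therefore enters its edges of $Q$ during $[0,Z-1]$, and it follows a path of length $L$ in $H$. Let $w_n$ be its lane according to Lemma 4(b).

The number of fillers in $Q$ at a given time is determined by $I_1$ and $O_1$, so it is the same as in the predefined motion. Let $0\le\theta<Z$. A filler in $Q$ must enter an open edge at time $\theta$, so it is in an odd node of $H$. By (F3), distinct fillers are in distinct nodes. Comparing with $(*)$, we see that *every* odd node of $H$ holds a filler at time $\theta$.

No filler on a cycle $C_k$ can move to an anchor in this step. Such an anchor would be odd at time $\theta+1$, so its leaf would hold a filler at time $\theta$. That filler has to move to the anchor, and (F3) excludes a second one. By Lemma 4(a), all fillers on $C_k$ therefore move along $C_k$.

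These fillers occupy every second node of the cycle. If one of them moves clockwise, then (F3) forces the next one in clockwise order to do so as well. So they all rotate in the same sense. In particular, they move upwards along one of the two strands.

Now suppose that $w_n=\alpha_k$ and $w_{n+\delta_k}=\beta_k$. By (1), at time $\theta=2n+2\delta_k+\rho_k\in[0,Z-1]$, signals enter both contact edges of $C_k$ from their left ends. The right ends are odd at this time and hold fillers. On the strand where the fillers move upwards, one of them enters the contact edge from the right. This violates (F2). Hence $w$ is admissible. □

#### Time expansion and non-approximability

**Corollary 5.** *Consider the single commodity problem of Theorem 3.*

*(a) Unless P = NP, it has no pseudo-polynomial algorithm. In particular, it cannot be transformed into a static maximum $s,t$-flow problem in time polynomial in the input size and in $T$.*

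*(b) Unless P = PSPACE, no polynomial algorithm approximates its optimal time horizon within a factor that is polynomial in the input size.*

*Proof.* Part (a) follows from strong NP-hardness. For (b) we use the argument of [8, Lemma 3]. Take an instance of size $n$ from the above reduction. Close all edges at $t$ during $[T,2^nT]$, and leave all edges open afterwards. The size grows only polynomially. The optimal horizon is at most $T$ for a yes-instance and larger than $2^nT$ for a no-instance. □

## 3 The multicommodity case

Without time windows, the single commodity problem is polynomially solvable [8, Theorem 1]. We now show that with many commodities the problem is PSPACE-hard even then, and also if waiting is allowed.

### 3.1 Differences to the single commodity case

Without time windows we can neither close edges nor prescribe starting times directly. The next two lemmas achieve both by means of demands. They hold with and without waiting. The first is a version of the blocking commodities of [8].

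**Lemma 6.** *Let $H$ be an induced subgraph of a grid. For every grid edge outside $H$, introduce a wall commodity from one of its ends to the other, with demand $T$. Then, in a feasible flow with horizon $T$, all other commodities use only edges of $H$. Conversely, every feasible flow of the other commodities in $H$ extends to the wall commodities.*

*Proof.* Let $v$ be a node outside $H$. There are $T\deg(v)$ wall units that start or end in $v$. Each enters an edge at $v$ during $[0,T-1]$. By (F2), no further unit can enter such an edge. Since $H$ is induced, every edge outside $H$ has an end outside $H$.

For the converse, send each wall commodity along its own edge at the times $0,\dots,T-1$. These units traverse no node. □

**Lemma 7.** *Suppose a commodity is confined to a subgraph in which its source and its sink have degree 1. Let $L\le T$ be their distance in the grid, and let the demand be $T-L+1$. Then one unit starts at each of the times $0,\dots,T-L$. Every unit follows a path of length $L$ and does not wait before its last edge.*

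*Proof.* By (F2), the starting times are distinct. They lie in $[0,T-L]$, so they fill this interval. Likewise, the times of entering the last edge fill $[L-1,T-1]$. The difference between these two times is thus $L-1$ on average. It is at least $L-1$ for every unit, so it always equals $L-1$. □

The price is that commodities now start a unit in every time step. Parity no longer lets two streams cross freely, and we need a gadget for this.

### 3.2 Proof of PSPACE-hardness

**Theorem 8.** *The quickest multicommodity flow problem without time windows and with uniform transit times is PSPACE-complete in grids, both with and without waiting. The number of commodities is part of the input.*

*Proof.* Membership is Lemma 1, and we again reduce from WORD as in Lemma 2. The units of commodity 0 choose among $q$ lanes. For each rule $k$, the units of a commodity $k$ choose between two strands.

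We draw a graph in the integer lattice and then *scale the drawing by 2*, so that every drawn edge becomes two grid edges. All coordinates below are those before scaling. The scaled graph $H$ is an induced subgraph of the grid that fills its bounding rectangle. Indeed, of two adjacent nodes of $H$, one is the midpoint of a drawn edge and the other is an end of that edge. We add the wall commodities of Lemma 6.

**Gadgets:** In the square $\{0,\dots,4\}^2$, consider two paths from $(0,1)$ to $(4,3)$,
$$A_1:\ \rightarrow\rightarrow\rightarrow\rightarrow\uparrow\uparrow,\qquad A_2:\ \uparrow\uparrow\rightarrow\rightarrow\rightarrow\rightarrow,$$
and two paths from $(3,0)$ to $(1,4)$,
$$B_1:\ \leftarrow\uparrow\uparrow\leftarrow\uparrow\uparrow,\qquad B_2:\ \uparrow\uparrow\leftarrow\uparrow\uparrow\leftarrow.$$
An $A$-path and a $B$-path share exactly one node, as follows.

| | $B_1$ | $B_2$ |
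|---|---|---|
| $A_1$ | $(2,1)$ | $(3,1)$ |
| $A_2$ | $(1,3)$ | $(2,3)$ |

A *free gadget* consists of all four paths. A *conflict gadget* consists of $A_1$ and $B_1$ only, and we call $(2,1)$ its *centre*.

Set
$$X_1=10q,\qquad X_{2k}=X_{2k-1}+\delta_k+3(\alpha_k-\beta_k),\qquad X_{2k+1}=X_{2k}+10q.$$
For $1\le i\le q$ and $1\le j\le2m$, place gadget $(i,j)$ with its origin in $(X_j-3i,\ 3j+6i)$. The gadgets $(\beta_k,2k-1)$ and $(\alpha_k,2k)$ are conflict gadgets, and all others are free. If $x_k$ is the abscissa of the centre of gadget $(\beta_k,2k-1)$, then the centre of gadget $(\alpha_k,2k)$ has abscissa $x_k+\delta_k$.

**Predefined paths:** Let $W=X_{2m}+10q$ and $Y=6m+6q+5$.

*Strand $j$* runs through the gadgets $(1,j),\dots,(q,j)$ along their $B$-paths. Consecutive gadgets are connected by the steps $\uparrow\leftarrow\uparrow$. The strand is extended vertically down to $(X_j,0)$ and up to $(X_j-3q+1,Y)$.

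*Lane $i$* runs through the gadgets $(i,1),\dots,(i,2m)$ along their $A$-paths. Consecutive gadgets are connected by the steps $\rightarrow\uparrow\rightarrow\dots\rightarrow$. The lane is extended horizontally to column 0 on the left and to column $W$ on the right.

Different lanes and strands meet only inside gadgets. To see this, note that strand $j$ and its gadgets lie within the columns $X_j-3q,\dots,X_j+1$. These ranges are disjoint because $X_{j+1}-X_j>7q$. The gadgets of one strand occupy disjoint sets of rows, and in the rows of a gadget the strand contains nothing outside that gadget. The lane reaches the gadget from the left within its two lowest rows, and it leaves to the right within its two highest rows.

**Terminal nodes:** Let $R=W+Y+2$. A vertical path in column 0 connects $s_0=(0,-R)$ to the left ends of all lanes. A vertical path in column $W$ connects their right ends to $t_0=(W,Y+R)$.

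For each rule $k$, join the strands $2k-1$ and $2k$ along row 0 and along row $Y$. Attach
$$s_k=(X_{2k},-1)\quad\text{and}\quad t_k=(X_{2k-1}-3q+1,\ Y+1)$$
by vertical edges. This completes the drawing.

For $k=0,\dots,m$, let $L_k$ be the grid distance of $s_k$ and $t_k$ after scaling. Then $L_k\le2R\le L_0$ for $k\ge1$. We set
$$T=L_0+4N-1,\qquad d_k=T-L_k+1\quad(k=0,\dots,m),$$
so that $d_0=4N$. The instance can be computed in polynomial time.

**Possible routes:** By Lemmas 6 and 7, in a feasible flow commodity 0 uses only the steps $\uparrow,\rightarrow$ in $H$, and a commodity $k\ge1$ uses only $\uparrow,\leftarrow$.

With the steps $\uparrow,\rightarrow$, a connection between two gadgets of a strand cannot be passed in either direction. The lower extension of a strand cannot be entered from its gadget, and the upper extension does not lead to $t_0$. Hence each unit of commodity 0 passes through the gadgets of a single lane.

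With the steps $\uparrow,\leftarrow$, a connection between two gadgets of a lane cannot be passed in either direction. The right extension of a lane cannot be entered from its gadget, and the left extension does not lead to $t_k$. Hence each unit of commodity $k$ passes through the gadgets of strand $2k-1$ or through those of strand $2k$.

In a conflict gadget, units of both kinds must traverse the centre.

The unit of commodity 0 that starts at time $n$ visits a point $(x,y)$ of its route at time $n+2(x+y+R)$. We call it *unit $n$*. A unit of a commodity $k\ge1$ visits $(x,y)$ at time $\ell+2(y-x+R)$, for an integer $\ell$ that we call its *label*. The two units meet in a common point $(x,y)$ of their routes if and only if
$$\ell=n+4x.\tag{2}$$

**Lemma 9.** *Consider a free gadget whose origin has abscissa $\bar x$. Let unit $n$ use $A_1$ if $\lfloor n/4\rfloor$ is even, and $A_2$ otherwise. Let a unit with label $\ell$ use $B_1$ if $\lfloor\ell/4\rfloor-\bar x$ is odd, and $B_2$ otherwise. Then the two units do not meet in the gadget.*

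*Proof.* By (2), a meeting at local abscissa $\xi$ requires $\xi=\lfloor\ell/4\rfloor-\bar x-\lfloor n/4\rfloor$. For the pairs $(A_1,B_1)$ and $(A_2,B_2)$, the right side is odd while $\xi=2$. For the other two pairs, the right side is even while $\xi\in\{1,3\}$. □

We now show:

*There is an admissible word. ⇔ All demands can be sent within time $T$.*

"⇒": Let $w$ be admissible. Each commodity $k=0,\dots,m$ starts one unit at each of the times $0,\dots,T-L_k$, and no unit waits. Unit $n$ of commodity 0 takes lane $w_{\lfloor n/4\rfloor}$. Free gadgets are passed as in Lemma 9.

Consider the unit of a commodity $k\geq1$ with label $\ell$, and put $n=\ell-4x_k$. If unit $n$ does not exist or does not use lane $\beta_k$, we choose strand $2k-1$. Otherwise, admissibility implies that unit $n-4\delta_k$ does not exist or does not use lane $\alpha_k$, and we choose strand $2k$. In both cases, (2) shows that no meeting occurs in a conflict gadget.

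Units of the same commodity always have different distances from their source, so they do not conflict. Routes of different commodities share no edge, and they share nodes only at the crossings just considered. By Lemma 6, the wall commodities can be added.

"⇐": Take a feasible flow, with or without waiting. For $0\le n<N$, let $w_n$ be the lane of unit $4n$. Suppose that $w_n=\alpha_k$ and $w_{n+\delta_k}=\beta_k$.

Unit $4n$ traverses the centre of gadget $(\alpha_k,2k)$ at some time $\theta$. This centre has distance at least $2R$ from both $s_0$ and $t_0$, so $L_k\le\theta\le T-L_k$. Its distance $D$ from $s_k$ is at most $L_k$. Hence $\theta-D\in[0,T-L_k]$, and by Lemma 7 a unit of commodity $k$ starts at time $\theta-D$. By (2), the label of this unit is
$$\ell=4n+4(x_k+\delta_k)=4(n+\delta_k)+4x_k.$$
On strand $2k$ it meets unit $4n$. On strand $2k-1$ it meets unit $4(n+\delta_k)$. Both cases violate (F3), so $w$ is admissible. □

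**Remark 10.** *The flows constructed for Theorem 8 use only shortest paths, so its hardness statement also holds if walks are required to be simple. The proof of Theorem 3 needs walks that revisit nodes, and it needs the ban on waiting. We do not settle the single commodity problem with time windows and with waiting.*

## References

[1] T. Bläsius, A. Feilhauer, and J. Westenfelder. Dynamic flows with time-dependent capacities. In *Algorithms and Complexity (CIAC)*, 2023.

[2] C. Busch, M. Magdon-Ismail, M. Mavronicolas, and P. G. Spirakis. Direct routing: Algorithms and complexity. In *Proceedings of ESA 2004*, LNCS 3221, pages 134–145. Springer, 2004.

[3] S. Chawla and K. Sheridan. Brief announcement: A special case of maximum flow over time with network changes. arXiv:2605.00277, 2026.

[4] E. Eiben, R. Ganian, and I. Kanj. The parameterized complexity of coordinated motion planning. arXiv:2312.07144, 2023.

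[5] L. R. Ford and D. R. Fulkerson. *Flows in Networks.* Princeton University Press, 1962.

[6] T. Geft. Fine-grained complexity analysis of multi-agent path finding on 2D grids. arXiv:2305.16303, 2023.

[7] A. Hall, S. Hippler, and M. Skutella. Multicommodity flows over time: Efficient algorithms and complexity. In *Proceedings of ICALP 2003*, LNCS 2719, pages 397–409. Springer, 2003.

[8] E. Köhler, R. H. Möhring, and I. Spenke. Quickest flows: A practical model. Preprint, March 2008.

[9] J. B. Orlin. The complexity of dynamic/periodic languages and optimization problems. Report OS-R8505, CWI, Amsterdam, 1985.

[10] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

[11] J. Yu and S. M. LaValle. Multi-agent path planning and network flow. In *Workshop on the Algorithmic Foundations of Robotics (WAFR)*, 2012.
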